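\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Conjecture}[Theorem]{Conjecture}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\te}{\widetilde{e}}
\newcommand{\bt}{\boxtimes_d}
\newcommand{\ab}{\mathrm{abs}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Weyl and Araki Inequalities for Roots of Finite Free\\ Multiplicative Convolution of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the product of the $k$ largest root moduli of a finite free multiplicative convolution of complex polynomials can only increase when the roots of the factors are replaced by their moduli. For factors with positive roots, we show that this product is jointly log-convex in the logarithms of the roots, which gives Araki and Golden--Thompson inequalities for any number of factors. Both results come from an extension of Weyl's majorant theorem to real stable polynomials that do not vanish at the origin.
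\end{abstract}

\section{Introduction}

\subsection{Products and powers in free probability theory}

Let $\mu^\alpha$ be the image of a probability measure $\mu$ on $[0,\infty)$ under $x\mapsto x^\alpha$, and let $\boxtimes$ be free multiplicative convolution. In contrast to the classical case, these two operations do not commute. This is visible in the \emph{law of large numbers} (LLN) of Tucci \cite{Tuc} and Haagerup and M\"oller \cite{HM}: the measures $(\mu^{\boxtimes n})^{1/n}$ converge, but the limit is a point mass only if $\mu$ is one.

For matrices, the failure of commutativity has a definite direction. Weyl's majorant theorem \cite{Wey} says that the product of the $k$ largest eigenvalue moduli of $X$ is at most the same product for $|X|$. Araki's theorem \cite{Ara} says that, for positive definite $A$ and $B$, the product of the $k$ largest eigenvalues of $(A^{\alpha/2}B^\alpha A^{\alpha/2})^{1/\alpha}$ is non-decreasing in $\alpha>0$. It contains the Lieb--Thirring inequality and, as $\alpha\to0$, the Golden--Thompson inequality (see \cite{AH}). Kosaki \cite{Kos} extended it to von Neumann algebras, which covers two free random variables. The version of Sutter, Berta and Tomamichel \cite{SBT} for three or more matrices involves an average over complex powers.

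\subsection{Finite free probability and main results}

Let $\calP_d$ be the set of monic complex polynomials of degree $d$, and $\calP_d^+$ the subset of those with only non-negative real roots. We write $p\in\calP_d$ as
\[
p(x)=\prod_{i=1}^d(x-\lambda_i(p))=\sum_{i=0}^d(-1)^i\binom di\te_i(p)x^{d-i},\qquad |\lambda_1(p)|\ge\dots\ge|\lambda_d(p)|.
\]
The \emph{finite free multiplicative convolution}, also known as the Schur--Szeg\H{o} composition, is the polynomial $p\bt q\in\calP_d$ with
\begin{equation}\label{eq:def}
\te_i(p\bt q)=\te_i(p)\,\te_i(q),\qquad 0\le i\le d.
\end{equation}
Marcus, Spielman and Srivastava \cite{MSS} identified it, and its additive counterpart $\boxplus_d$, with expected characteristic polynomials of random matrices.

We need some further notation. Put
\[
\Pi_k(p):=|\lambda_1(p)\cdots\lambda_k(p)|,\qquad \Pi_0(p):=1.
\]
We write $p\prec q$ (\emph{log-majorization}) if $\Pi_k(p)\le\Pi_k(q)$ for $1\le k\le d$, with equality for $k=d$. For $a\in\C^d$, let $\chi_a\in\calP_d$ have the coordinates of $a$ as its roots. Let $p^{\ab}$ be the polynomial with roots $|\lambda_i(p)|$. For $p\in\calP_d^+$ and $\alpha>0$, let $p^{(\alpha)}$ be the one with roots $\lambda_i(p)^\alpha$. In the same way we define $\log p$ when the roots are positive, and $\exp p$ when they are real. Products, powers and exponentials of vectors are taken coordinatewise.

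The LLN of Fujie and Ueda \cite{FU} states that $(p^{\bt n})^{(1/n)}$ converges for every $p\in\calP_d^+$, and that
\begin{equation}\label{eq:LLN}
\lim_{n\to\infty}\Pi_k\big(p^{\bt n}\big)^{1/n}=\te_k(p).
\end{equation}
Its connection with the free LLN, conjectured in \cite{FU}, was established in \cite{AFPU}.

The right-hand side of \eqref{eq:LLN} is an average of monomials in the roots of $p$. It therefore obeys the triangle inequality, H\"older's inequality and the inequality between power means. For finite $n$, on the other hand, $\Pi_k(p^{\bt n})$ is an algebraic function of the roots, with no such formula. We ask: \emph{are these three inequalities created by the limit, or do they hold before the limit is taken?} It turns out that all three hold for any number of factors, equal or not.

\begin{Theorem}[Weyl inequality for $\bt$]\label{thm:weyl}
Let $p_j\in\calP_d$ and $q_j\in\calP_d^+$ satisfy $p_j\prec q_j$ for $1\le j\le n$. Then $p_1\bt\cdots\bt p_n\prec q_1\bt\cdots\bt q_n$. In particular,
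\[
p_1\bt\cdots\bt p_n\prec p_1^{\ab}\bt\cdots\bt p_n^{\ab}.
\]
\end{Theorem}

\begin{Theorem}[H\"older and Araki inequalities for $\bt$]\label{thm:araki}\quad
\begin{enumerate}
\item[\rm(1)] Let $a_j,b_j\in[0,\infty)^d$ and $c_j=a_j^{1-\theta}b_j^\theta$ for $1\le j\le n$, where $0<\theta<1$. Then, for $1\le k\le d$,
\[
\Pi_k(\chi_{c_1}\bt\cdots\bt\chi_{c_n})\le\Pi_k(\chi_{a_1}\bt\cdots\bt\chi_{a_n})^{1-\theta}\,\Pi_k(\chi_{b_1}\bt\cdots\bt\chi_{b_n})^{\theta}.
\]
\item[\rm(2)] Let $p_1,\dots,p_n\in\calP_d^+$ and
\[
F_\alpha:=\big(p_1^{(\alpha)}\bt\cdots\bt p_n^{(\alpha)}\big)^{(1/\alpha)}.
\]
If $0<\alpha<\beta$, then $F_\alpha\prec F_\beta$. Moreover, $F_\alpha=F_\beta$ if and only if some $p_j$ equals $x^d$ or at most one $p_j$ has two distinct roots.
\item[\rm(3)] As $\alpha\to\infty$, we have $\lambda_i(F_\alpha)\to\prod_j\lambda_i(p_j)$. If all roots of all $p_j$ are positive, then $F_\alpha\to\exp(\log p_1\boxplus_d\cdots\boxplus_d\log p_n)$ as $\alpha\to0$, and the Golden--Thompson inequality
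\[
\exp(\log p_1\boxplus_d\cdots\boxplus_d\log p_n)\prec p_1\bt\cdots\bt p_n
\]
holds.
\end{enumerate}
\end{Theorem}

The closest earlier result that we know for general complex factors is the inequality of de Bruijn and Springer \cite{dBS} for the Mahler measure. It is equivalent to
\begin{equation}\label{eq:dBS}
\Pi_k(p\bt q)\le\Pi_k(p)\,\Pi_k(q),\qquad 1\le k\le d,
\end{equation}
and the case $k=1$ goes back to Szeg\H{o} \cite{Sze}. Theorem~\ref{thm:weyl} replaces the right-hand side of \eqref{eq:dBS} by the exact maximum for given root moduli. Inequality \eqref{eq:dBS} is then the endpoint $\alpha=\infty$ of Theorem~\ref{thm:araki}. For the first derivative, which is convolution with one particular polynomial, such majorizations were studied by Schmeisser \cite{Sch}, Cheung and Ng \cite{CN} and Pereira \cite{Per}; see Example~\ref{ex:two}.

For real-rooted polynomials, Borcea and Br\"and\'en \cite{BB} characterized the linear operators that preserve ordinary majorization. The additive analogue of Theorem~\ref{thm:araki}\,(1) follows from the convexity theory of hyperbolic polynomials \cite{BGLS}. It is used by Leake and Ryder \cite{LR} and by Garza-Vargas, Srivastava and Stier \cite{GSS}, and it is a limiting case of our result (Remark~\ref{rem:convex}). That theory moves the roots along straight lines, whereas here they move along circles and exponential curves. The matrix inequalities do not apply directly either, because the roots of an expected characteristic polynomial are not expected eigenvalues.

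We use instead the following general theorem. A polynomial $P\in\R[w_1,\dots,w_N]$ is called \emph{real stable} if it does not vanish when all $w_j$ have positive imaginary part. If $P(0)=1$ and $P$ has total degree $D$, then for $w\in\C^N$ we write
\[
P(tw)=\prod_{i=1}^D(1-t\mu_i(w)),\qquad|\mu_1(w)|\ge\dots\ge|\mu_D(w)|,
\]
and put $\Pi_k^P(w):=|\mu_1(w)\cdots\mu_k(w)|$.

\begin{Theorem}\label{thm:stable}
Let $P$ be real stable of total degree $D$ with $P(0)=1$. Let $1\le k\le D$ and $r,s\in[0,\infty)^N$.
\begin{enumerate}
\item[\rm(1)] If $w\in\C^N$ and $|w_j|\le r_j$ for all $j$, then $\Pi_k^P(w)\le\Pi_k^P(r)$.
\item[\rm(2)] If $0<\theta<1$, then $\Pi_k^P(r^{1-\theta}s^\theta)\le\Pi_k^P(r)^{1-\theta}\,\Pi_k^P(s)^\theta$.
\end{enumerate}
\end{Theorem}

When $P$ is a determinant, this gives the theorems of Weyl and Araki (Remark~\ref{rem:det}). The proof needs no determinantal representation. Its main step is to integrate one function of two variables over a torus in both orders.

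Section~\ref{sec:pre} collects the facts that we need on log-majorization and on $\bt$. Section~\ref{sec:main} proves the three theorems and gives examples. Section~\ref{sec:LLN} returns to the LLN, derives two monotonicity results in the number of factors, and ends with a conjecture.

\section{Preliminaries}\label{sec:pre}

\subsection{Log-majorization and the Mahler measure}

Let $\sigma$ be the uniform probability measure on the unit circle $\T$, and let $\log^+x=\log\max\{1,x\}$. Jensen's formula gives
\begin{equation}\label{eq:jensen}
\int_\T\log\Big|\prod_i(1-t\mu_i)\Big|\,\sigma(\mathrm{d}t)=\sum_i\log^+|\mu_i|.
\end{equation}
The next lemma is standard. Its use to pass between Mahler measures and log-majorization appears in \cite{Per}.

\begin{Lemma}\label{lem:mahler}
For $x_1\ge\dots\ge x_D\ge0$ and $y_1\ge\dots\ge y_D\ge0$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $x_1\cdots x_k\le y_1\cdots y_k$ for $1\le k\le D$;
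\item[\rm(ii)] $\sum_i\log^+(cx_i)\le\sum_i\log^+(cy_i)$ for all $c>0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The identity $\prod_i\max\{1,cx_i\}=\max_{0\le k\le D}c^kx_1\cdots x_k$ shows that (i) implies (ii). It also gives
\begin{equation}\label{eq:inf}
x_1\cdots x_k=\inf_{c>0}\,c^{-k}\prod_i\max\{1,cx_i\},
\end{equation}
where we take $c=1/x_k$ if $x_k>0$ and let $c\to\infty$ otherwise. Hence (ii) implies (i).
\end{proof}

\subsection{Finite free multiplicative convolution}

By \eqref{eq:def}, the operation $\bt$ is commutative and associative. Convolution with $(x-c)^d$ multiplies all roots by $c$, so $(x-1)^d$ is the unit. The set $\calP_d^+$ is closed under $\bt$, and the set of real-rooted polynomials in $\calP_d$ is closed under $\boxplus_d$ \cite{MSS}. If $\pi$ is a uniformly random permutation of $\{1,\dots,d\}$, then
\begin{equation}\label{eq:perm}
\chi_a\bt\chi_b=\mathbb{E}\prod_{i=1}^d\big(x-a_ib_{\pi(i)}\big),\qquad
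\chi_a\boxplus_d\chi_b=\mathbb{E}\prod_{i=1}^d\big(x-a_i-b_{\pi(i)}\big).
\end{equation}
The first formula follows by comparing coefficients; for the second, see \cite{MSS}. By bilinearity, both extend to $n$ factors with independent permutations.

We use Szeg\H{o}'s composition theorem in the following form (see \cite{Sze} or \cite[Section~3.4]{RS}).

\begin{Proposition}\label{prop:szego}
Let $p,q\in\calP_d$ with $q(0)\ne0$, and suppose that the roots of $p$ lie in a closed half-plane $K$. Then each root of $p\bt q$ is the product of a point of $K$ and a root of $q$.
\end{Proposition}

Finally, for $p\in\calP_d^+$ the numbers $\te_k(p)$ and $\Pi_k(p)$ are the mean and the maximum of the same $\binom dk$ non-negative products. Hence
\begin{equation}\label{eq:FU}
\te_k(p)\le\Pi_k(p)\le\binom dk\te_k(p).
\end{equation}
This is the estimate behind the proof of \eqref{eq:LLN} in \cite{FU}.

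\section{Main results}\label{sec:main}

We first prove the theorem on stable polynomials, and then specialize it to $\bt$.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
The numbers $\mu_i(w)$ are the roots of the monic polynomial $x^DP(w/x)$, whose coefficients are polynomials in $w$. In particular, $\Pi_k^P$ is continuous.

(1) By continuity we may assume that $|w_j|<r_j$ for all $j$. Put $\omega_j=w_j/r_j$ and
\[
Q(t,\zeta):=P\left(r_1\frac{\zeta+\omega_1t}{1+\omega_1t\zeta},\ \dots,\ r_N\frac{\zeta+\omega_Nt}{1+\omega_Nt\zeta}\right).
\]
This function is holomorphic near the closed bidisc $\{|t|\le1,\ |\zeta|\le1\}$, and
\[
Q(t,0)=P(tw),\qquad Q(0,\zeta)=P(\zeta r).
\]
For $|\zeta|=1$ and $|z|<1$, we have $(\zeta+z)(1+\bar z\bar\zeta)=\zeta+z+\bar z+|z|^2\bar\zeta$, and so
\[
\operatorname{Im}\frac{\zeta+z}{1+z\zeta}=\frac{1-|z|^2}{|1+z\zeta|^2}\operatorname{Im}\zeta.
\]
Thus, if $\zeta\in\T\setminus\{\pm1\}$ and $|t|\le1$, the $N$ arguments of $P$ lie all in the open upper half-plane or all in the open lower half-plane. Since $P$ is stable and has real coefficients, $Q(t,\zeta)\ne0$ in both cases. For such $\zeta$ the function $\log|Q(\cdot,\zeta)|$ is therefore harmonic near the closed disc, and
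\begin{equation}\label{eq:harm}
\int_\T\log|Q(t,\zeta)|\,\sigma(\mathrm{d}t)=\log|P(\zeta r)|.
\end{equation}
In the other variable, subharmonicity gives
\begin{equation}\label{eq:sub}
\log|P(tw)|\le\int_\T\log|Q(t,\zeta)|\,\sigma(\mathrm{d}\zeta),\qquad t\in\T.
\end{equation}
Now integrate \eqref{eq:sub} over $t$. As $\log|Q|$ is bounded above on $\T^2$, the order of integration can be exchanged, and \eqref{eq:harm} yields
\[
\int_\T\log|P(tw)|\,\sigma(\mathrm{d}t)\le\int_\T\log|P(\zeta r)|\,\sigma(\mathrm{d}\zeta).
\]
The same holds for the pair $(cw,cr)$ with any $c>0$. By \eqref{eq:jensen}, this means that
\[
\sum_i\log^+(c|\mu_i(w)|)\le\sum_i\log^+(c|\mu_i(r)|),\qquad c>0,
\]
and Lemma~\ref{lem:mahler} proves (1).

(2) We use complex interpolation, as is customary for trace inequalities (compare \cite{SBT}). By continuity we may assume that all $r_j$ and $s_j$ are positive. Put $w(z)=r^{1-z}s^z$ for $z\in\C$. For an integer $\ell\ge0$, define
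\[
h_\ell(z):=\sum_{|I|=k}\mu_I(z)^\ell,\qquad\mu_I(z):=\prod_{i\in I}\mu_i(w(z)),
\]
where $I$ runs over the $k$-element subsets of $\{1,\dots,D\}$. Being symmetric in the $\mu_i$, the function $h_\ell$ is a polynomial in $w(z)$. So it is entire, and it is bounded on the strip $0\le\operatorname{Re}z\le1$. By (1), we have $|h_\ell|\le\binom Dk\Pi_k^P(r)^\ell$ on $\operatorname{Re}z=0$ and $|h_\ell|\le\binom Dk\Pi_k^P(s)^\ell$ on $\operatorname{Re}z=1$. Hadamard's three-lines theorem gives
\begin{equation}\label{eq:three}
|h_\ell(\theta)|\le\binom Dk\Big(\Pi_k^P(r)^{1-\theta}\,\Pi_k^P(s)^\theta\Big)^\ell.
\end{equation}
On the other hand,
\[
\sum_{\ell\ge0}h_\ell(\theta)y^\ell=\sum_{|I|=k}\frac1{1-y\mu_I(\theta)}
\]
for small $y$. No poles cancel on the right, since terms with a common pole are equal. By the Cauchy--Hadamard formula,
\[
\limsup_{\ell\to\infty}|h_\ell(\theta)|^{1/\ell}=\max_I|\mu_I(\theta)|=\Pi_k^P(w(\theta)).
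\]
Together with \eqref{eq:three}, this proves (2).
\end{proof}

\begin{Remark}\label{rem:det}
For a Hermitian matrix $H$, the polynomial $\det(I-\operatorname{diag}(w)H)$ is real stable. Every square matrix is unitarily similar to $\operatorname{diag}(w)H$ with $H\ge0$ and $|w_j|=1$, so part (1) contains Weyl's theorem. For a unitary matrix $U$, the polynomial $\det(I-\operatorname{diag}(a)U\operatorname{diag}(b)U^*)$ is real stable in $(a,b)$, and part (2) with $r=(1,\dots,1)$ gives Araki's theorem.
\end{Remark}

The link with $\bt$ is the following restatement of Szeg\H{o}'s theorem.

\begin{Lemma}\label{lem:S}
The polynomial $S(a,b):=(\chi_a\bt\chi_b)(1)$ in $(a,b)\in\C^{2d}$ is real stable of total degree $2d$, and $S(0,0)=1$. Moreover,
\[
\Pi_{2k}^S(a,b)=\Pi_k(\chi_a\bt\chi_b),\qquad1\le k\le d.
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:def}, the polynomial $S$ has real coefficients, constant term $1$ and total degree $2d$. Suppose that all $a_i$ and $b_i$ have positive imaginary part. Apply Proposition~\ref{prop:szego} with $K=\{z:\operatorname{Im}z\ge\min_i\operatorname{Im}a_i\}$. Each root of $\chi_a\bt\chi_b$ is then a product of two numbers with arguments in $(0,\pi)$, and so differs from $1$. Hence $S$ is stable. Again by \eqref{eq:def},
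\[
S(ta,tb)=\prod_{i=1}^d\big(1-t^2\lambda_i(\chi_a\bt\chi_b)\big).
\]
Thus the $\mu_i(a,b)$ are the $2d$ square roots of the roots of $\chi_a\bt\chi_b$, which gives the last assertion.
\end{proof}

Theorem~\ref{thm:stable} and Lemma~\ref{lem:S} prove Theorem~\ref{thm:araki}\,(1) for $n=2$. They also show that
\begin{equation}\label{eq:two}
\Pi_k(\chi_a\bt\chi_b)\le\Pi_k(\chi_r\bt\chi_s)\qquad\text{if }|a_i|\le r_i\text{ and }|b_i|\le s_i\text{ for all }i.
\end{equation}
The next lemma allows us to add further factors.

\begin{Lemma}\label{lem:iso}
Let $f,g,q\in\calP_d^+$. If $\Pi_k(f)\le\Pi_k(g)$ for all $k$, then $\Pi_k(f\bt q)\le\Pi_k(g\bt q)$ for all $k$.
\end{Lemma}

\begin{proof}
The function $u\mapsto\Pi_k(\chi_{e^u}\bt q)$ on $\R^d$ is symmetric. It is non-decreasing in each coordinate by \eqref{eq:two}. It is convex by the case $n=2$ of Theorem~\ref{thm:araki}\,(1) and the arithmetic--geometric mean inequality. Every symmetric, non-decreasing convex function preserves weak majorization \cite[Section~3.C]{MOA}. This proves the lemma when $f$ and $g$ have positive roots.

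In general, replace the zero roots of $g$ by $\varepsilon>0$ and those of $f$ by $\delta>0$. This makes every $\Pi_k(g)$ positive without decreasing it. For small $\delta$, each $\Pi_k(f)$ is either unchanged or $O(\delta)$. So the hypothesis still holds when $\delta$ is small enough in terms of $\varepsilon$. Let $\delta\to0$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
By \eqref{eq:two} and two applications of Lemma~\ref{lem:iso},
\[
\Pi_k(p_1\bt p_2)\le\Pi_k(p_1^{\ab}\bt p_2^{\ab})\le\Pi_k(q_1\bt p_2^{\ab})\le\Pi_k(q_1\bt q_2).
\]
Equality holds for $k=d$, because $\Pi_d=|\te_d|$ is multiplicative. This is the case $n=2$. Since $q_1\bt q_2\in\calP_d^+$, the general case follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:araki}]
(1) The case $n=2$ has been proved, and it contains the case $n=1$. For $n\ge3$, let $f_a$, $f_b$ and $f_c$ be the convolutions of the first $n-1$ factors. Let $g\in\calP_d^+$ have the roots $\lambda_i(f_a)^{1-\theta}\lambda_i(f_b)^\theta$, which are in decreasing order. The induction hypothesis says that $\Pi_k(f_c)\le\Pi_k(g)$ for all $k$. By Lemma~\ref{lem:iso} and the case $n=2$,
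\[
\Pi_k(f_c\bt\chi_{c_n})\le\Pi_k(g\bt\chi_{c_n})\le\Pi_k(f_a\bt\chi_{a_n})^{1-\theta}\,\Pi_k(f_b\bt\chi_{b_n})^\theta.
\]

(2) Apply (1) with $\theta=\alpha/\beta$, with $a_j=(1,\dots,1)$, and with $b_j$ the vector of roots of $p_j^{(\beta)}$. We obtain $\Pi_k(F_\alpha)^\alpha\le\Pi_k(F_\beta)^\alpha$. Since $\Pi_d(F_\alpha)=\prod_j\Pi_d(p_j)$ does not depend on $\alpha$, it follows that $F_\alpha\prec F_\beta$.

If some $p_j$ is $x^d$, then $F_\alpha=x^d$. If at most one $p_j$ has two distinct roots, then the other factors act as dilations. In both cases $F_\alpha$ does not depend on $\alpha$.

Suppose that neither case occurs, so that $d\ge2$, and that $F_\alpha=F_\beta$. Put $\gamma=\alpha/2$ and write $\alpha=(1-\theta)\gamma+\theta\beta$. With $\tau_k=\Pi_k(F_\alpha)$, part (1) gives
\[
\tau_k^\alpha\le\Pi_k(F_\gamma)^{(1-\theta)\gamma}\,\tau_k^{\theta\beta}.
\]
Hence $\tau_k\le\Pi_k(F_\gamma)$. The reverse inequality has just been shown, so $F_\gamma=F_{2\gamma}$. In terms of $f_j=p_j^{(\gamma)}$ and $f=f_1\bt\cdots\bt f_n$, this reads
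\begin{equation}\label{eq:square}
f^{(2)}=f_1^{(2)}\bt\cdots\bt f_n^{(2)}.
\end{equation}
For $g\in\calP_d^+\setminus\{x^d\}$, put $V(g)=\te_1(g^{(2)})/\te_1(g)^2-1$. This number is non-negative, and it vanishes only if all roots of $g$ are equal. It satisfies $\te_2(g)/\te_1(g)^2=1-V(g)/(d-1)$, so $V(g)\le d-1$. At least two of the $V(f_j)$ are positive, so \eqref{eq:square} and \eqref{eq:def} give
\[
1+V(f)=\prod_j\big(1+V(f_j)\big)>1+\sum_jV(f_j).
\]
But \eqref{eq:def} also gives
\[
1-\frac{V(f)}{d-1}=\prod_j\left(1-\frac{V(f_j)}{d-1}\right)\ge1-\sum_j\frac{V(f_j)}{d-1}.
\]
These two inequalities contradict each other.

(3) By \eqref{eq:def} and \eqref{eq:FU},
\[
\binom dk^{-n/\alpha}\prod_j\Pi_k(p_j)\le\Pi_k(F_\alpha)\le\binom dk^{1/\alpha}\prod_j\Pi_k(p_j).
\]
If $\prod_j\lambda_i(p_j)=0$, this shows that $\lambda_i(F_\alpha)=0$. Otherwise, dividing the cases $k=i$ and $k=i-1$ gives the limit as $\alpha\to\infty$.

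Now let all roots be positive. Take independent uniform permutations $\pi_1,\dots,\pi_n$ and put $s_i=\sum_j\log\lambda_{\pi_j(i)}(p_j)$. By \eqref{eq:perm}, as $\alpha\to0$,
\[
\alpha^{-d}\big(p_1^{(\alpha)}\bt\cdots\bt p_n^{(\alpha)}\big)(1+\alpha y)=\mathbb{E}\prod_{i=1}^d\left(y-\frac{e^{\alpha s_i}-1}{\alpha}\right)\longrightarrow\mathbb{E}\prod_{i=1}^d(y-s_i).
\]
The limit is $\log p_1\boxplus_d\cdots\boxplus_d\log p_n$. If $y_1\ge\dots\ge y_d$ are its roots, then $\lambda_i(F_\alpha)=(1+\alpha y_i+o(\alpha))^{1/\alpha}\to e^{y_i}$. The Golden--Thompson inequality follows by letting $\alpha\to0$ in $F_\alpha\prec F_1$.
\end{proof}

\begin{Remark}\label{rem:convex}
For positive roots, Theorem~\ref{thm:araki}\,(1) says that
\[
G_k(u_1,\dots,u_n):=\log\Pi_k(\chi_{e^{u_1}}\bt\cdots\bt\chi_{e^{u_n}})
\]
is convex on $(\R^d)^n$. By part (3), $\alpha^{-1}G_k(\alpha u_1,\dots,\alpha u_n)$ tends to the sum of the $k$ largest roots of $\chi_{u_1}\boxplus_d\cdots\boxplus_d\chi_{u_n}$ as $\alpha\to0$. This recovers the additive convexity used in \cite{GSS,LR}.
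\end{Remark}

Theorem~\ref{thm:weyl} also solves the extremal problem for integral means.

\begin{Corollary}\label{cor:means}
For $p_1,\dots,p_n\in\calP_d$ and every $s>0$,
\[
\int_\T|p_1\bt\cdots\bt p_n|^s\dd\sigma\le\int_\T|p_1^{\ab}\bt\cdots\bt p_n^{\ab}|^s\dd\sigma.
\]
\end{Corollary}

\begin{proof}
Call the two polynomials $f$ and $g$, so that $f\prec g$ and $g\in\calP_d^+$. We use a rearrangement argument in the manner of Baernstein \cite{Bae}. Fix $b\in\R$, and let $2\vartheta$ be the length of $E=\{\psi\in(-\pi,\pi]:\log|f(e^{\mathrm{i}\psi})|>b\}$. For $\lambda\ne0$, the quantity $|e^{\mathrm{i}\psi}-\lambda|$ decreases with the angle between $e^{\mathrm{i}\psi}$ and $-\lambda$. Hence, for every $\lambda\in\C$,
\[
\int_E\log|e^{\mathrm{i}\psi}-\lambda|\dd\psi\le K(|\lambda|),\qquad K(\rho):=\int_{-\vartheta}^{\vartheta}\log|1+\rho e^{\mathrm{i}\psi}|\dd\psi.
\]
If $\vartheta=\pi$, then $K=2\pi\log^+$. Otherwise $K(0)=0$, and $\rho K'(\rho)=2\arg(1+\rho e^{\mathrm{i}\vartheta})$ is non-decreasing and vanishes at $0$. In both cases $K$ is an integral of the functions $\rho\mapsto\log^+(c\rho)$, $c>0$, against a positive measure. Lemma~\ref{lem:mahler} gives
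\[
\int_E\log|f(e^{\mathrm{i}\psi})|\dd\psi\le\sum_iK(\lambda_i(g))=\int_{-\vartheta}^\vartheta\log|g(-e^{\mathrm{i}\psi})|\dd\psi.
\]
Subtracting $2\vartheta b$, we get $\int_\T(\log|f|-b)^+\dd\sigma\le\int_\T(\log|g|-b)^+\dd\sigma$. It remains to integrate over $b\in\R$ against $s^2e^{sb}\dd b$.
\end{proof}

\begin{Example}[case of degree two]
Suppose that $p$ and $q$ each have roots of moduli $3$ and $1$. Inequality \eqref{eq:dBS} bounds the roots of $p\boxtimes_2q$ by $9$. Since $p^{\ab}\boxtimes_2q^{\ab}=x^2-8x+9$, Theorem~\ref{thm:weyl} gives the optimal bound $4+\sqrt7$.

If $p$ and $q$ have the roots $e^{\pm u}$ and $e^{\pm v}$ with $u,v>0$, then $p\boxtimes_2q$ has the roots $e^{\pm w}$, where $\cosh w=\cosh u\cosh v$. Theorem~\ref{thm:araki} then says that
\[
\alpha^{-1}\operatorname{arcosh}(\cosh\alpha u\,\cosh\alpha v)
\]
increases strictly from $\sqrt{u^2+v^2}$ to $u+v$.
\end{Example}

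\begin{Example}[case of derivatives]\label{ex:two}
Let $q(x)=x^m(x-1)^{d-m}$ with $1\le m<d$, and write $\partial=\mathrm{d}/\mathrm{d}x$. Then
\[
p\bt q=\frac{(d-m)!}{d!}\,x^m\partial^mp.
\]
By Theorem~\ref{thm:weyl}, the root moduli of $\partial^mp$ are weakly log-majorized by the roots of $\partial^m(p^{\ab})$. For $m=1$ this is not new: the critical points of $p$ are the eigenvalues of a fixed compression of the diagonal matrix of its roots, so Weyl's theorem applies directly (compare \cite{CN,Per}).
\end{Example}

\section{Relation to the LLN for finite free multiplicative convolution}\label{sec:LLN}

We now let the number of factors vary. To see what Theorem~\ref{thm:weyl} becomes in the limit, we first extend \eqref{eq:LLN} to complex roots. This only requires the classical comparison between roots and the Newton polygon (see \cite{Ost}).

\begin{Proposition}
For $p\in\calP_d$ and $1\le k\le d$,
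\[
\lim_{n\to\infty}\Pi_k\big(p^{\bt n}\big)^{1/n}=E_k(p):=\inf_{c>0}\,\max_{0\le i\le d}c^{i-k}|\te_i(p)|.
\]
\end{Proposition}

\begin{proof}
For $f\in\calP_d$ and $c>0$,
\[
\max_ic^i|\te_i(f)|\le\prod_i\max\{1,c|\lambda_i(f)|\}\le2^d\max_ic^i|\te_i(f)|.
\]
The first inequality holds because $|\te_i(f)|\le\Pi_i(f)$. The second follows from \eqref{eq:jensen}, by bounding $|\prod_i(1-tc\lambda_i(f))|$ on $\T$ by the sum of the moduli of its coefficients. Hence $E_k(f)\le\Pi_k(f)\le2^dE_k(f)$ by \eqref{eq:inf}. Finally, $E_k(p^{\bt n})=E_k(p)^n$ by \eqref{eq:def}.
\end{proof}

Thus, for $n$ equal factors and $n\to\infty$, Theorem~\ref{thm:weyl} reduces to $E_k(p)\le\te_k(p^{\ab})$. This is the triangle inequality combined with Newton's inequalities. In the same limit, the inequalities in Theorem~\ref{thm:araki}\,(1) and (2) reduce to H\"older's inequality and the power mean inequality for $\te_k$.

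In \cite{FU} one convolves first and takes $n$-th roots afterwards. The opposite order gives a smaller polynomial and a monotone LLN.

\begin{Proposition}\label{prop:first}
Let $p\in\calP_d^+$ have positive roots with geometric mean $\rho$, and put $B_n=(p^{(1/n)})^{\bt n}$. Then
\[
B_{n+1}\prec B_n\prec\big(p^{\bt n}\big)^{(1/n)},\qquad n\ge1,
\]
and $B_n\to(x-\rho)^d$ as $n\to\infty$.
\end{Proposition}

\begin{proof}
Write $p=\chi_{e^u}$. Consider the $n+1$ points of $(\R^d)^{n+1}$ which have one block equal to $0$ and all others equal to $u/n$. At each of them, $G_k$ takes the value $\log\Pi_k(B_n)$. Their average has all blocks equal to $u/(n+1)$, so convexity gives $\Pi_k(B_{n+1})\le\Pi_k(B_n)$. Both sides equal $\rho^d$ for $k=d$.

The second relation is trivial for $n=1$, and otherwise it is Theorem~\ref{thm:araki}\,(2) with $\alpha=1/n$ and $\beta=1$. Finally, $\te_k(B_n)=\te_k(p^{(1/n)})^n$ is the power mean of order $1/n$ of the $k$-fold products of roots of $p$. It tends to their geometric mean $\rho^k$.
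\end{proof}

Convexity also gives the limit in \eqref{eq:LLN} a meaning for a single convolution. It is the best constant in a lower bound complementary to \eqref{eq:dBS}.

\begin{Proposition}\label{prop:lower}
Let $p\in\calP_d^+$ have positive roots, and let $1\le k<d$. Then
\[
\inf_f\frac{\Pi_k(f\bt p)}{\Pi_k(f)}=\te_k(p),
\]
where $f$ runs over the polynomials in $\calP_d^+$ with positive roots. Consequently, the rescaled error in the LLN,
\[
\varepsilon_n:=n\Big(\log\Pi_k\big(p^{\bt n}\big)^{1/n}-\log\te_k(p)\Big),
\]
satisfies $0\le\varepsilon_1\le\varepsilon_2\le\dots\le\log\binom dk$.
\end{Proposition}

\begin{proof}
For $s\ge0$, let $f_s$ be obtained from $f$ by multiplying its $k$ largest roots by $e^s$. Then $\Pi_i(f_s)=e^{s\min\{i,k\}}\Pi_i(f)$. By Remark~\ref{rem:convex}, the function
\[
h(s):=\log\Pi_k(f_s\bt p)-\log\Pi_k(f_s)
\]
is convex on $[0,\infty)$.

By \eqref{eq:def} and \eqref{eq:FU}, each ratio $\Pi_i(f_s\bt p)/\Pi_i(f_s)$ stays between two positive constants. Hence $\lambda_{k+1}/\lambda_k=\Pi_{k+1}\Pi_{k-1}/\Pi_k^2$ is $O(e^{-s})$ for both $f_s$ and $f_s\bt p$. For both polynomials, the largest $k$-fold product of roots therefore dominates all the others, that is, $\Pi_k\sim\binom dk\te_k$ as $s\to\infty$. It follows that $h(s)\to\log\te_k(p)$.

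A convex function on $[0,\infty)$ with a finite limit is non-increasing, so $h(0)\ge\log\te_k(p)$. This proves the formula for the infimum. Taking $f=p^{\bt n}$ gives $\varepsilon_n\le\varepsilon_{n+1}$, and the two outer bounds follow from \eqref{eq:FU}.
\end{proof}

If $p$ has two distinct roots, then $\varepsilon_1>0$. So the rate $1/n$, whose optimality is shown in \cite{FU} by an example, is exact for these products for every such $p$.

Propositions~\ref{prop:first} and~\ref{prop:lower} leave open whether the sequence considered in \cite{FU} is itself monotone. By \eqref{eq:dBS}, it decreases when $n$ is replaced by a multiple of $n$. For $d=2$ and positive roots it decreases at every step, because the inverse of $\log\cosh$ on $[0,\infty)$ is concave. We have not been able to prove the general statement.

\begin{Conjecture}
For every $p\in\calP_d^+$ and $n\ge1$,
\[
\big(p^{\bt(n+1)}\big)^{(1/(n+1))}\prec\big(p^{\bt n}\big)^{(1/n)}.
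\]
\end{Conjecture}

\begin{thebibliography}{99}

\bibitem{AH} Ando T., Hiai F., Log majorization and complementary Golden--Thompson type inequalities, \emph{Linear Algebra Appl.} \textbf{197/198} (1994), 113--131.

\bibitem{Ara} Araki H., On an inequality of Lieb and Thirring, \emph{Lett. Math. Phys.} \textbf{19} (1990), 167--170.

\bibitem{AFPU} Arizmendi O., Fujie K., Perales D., Ueda Y., $S$-transform in finite free probability, arXiv:2408.09337.

\bibitem{Bae} Baernstein A., Integral means, univalent functions and circular symmetrization, \emph{Acta Math.} \textbf{133} (1974), 139--169.

\bibitem{BGLS} Bauschke H.H., G\"uler O., Lewis A.S., Sendov H.S., Hyperbolic polynomials and convex analysis, \emph{Canad. J. Math.} \textbf{53} (2001), 470--488.

\bibitem{BB} Borcea J., Br\"and\'en P., Hyperbolicity preservers and majorization, \emph{C.~R. Math. Acad. Sci. Paris} \textbf{348} (2010), 843--846.

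\bibitem{CN} Cheung W.S., Ng T.W., A companion matrix approach to the study of zeros and critical points of a polynomial, \emph{J. Math. Anal. Appl.} \textbf{319} (2006), 690--707.

\bibitem{dBS} de Bruijn N.G., Springer T.A., On the zeros of composition-polynomials, \emph{Indag. Math.} \textbf{9} (1947), 406--414.

\bibitem{FU} Fujie K., Ueda Y., Law of large numbers for roots of finite free multiplicative convolution of polynomials, \emph{SIGMA} \textbf{19} (2023), 004, arXiv:2208.11297.

\bibitem{GSS} Garza-Vargas J., Srivastava N., Stier Z., Finite free information inequalities, arXiv:2602.15822.

\bibitem{HM} Haagerup U., M\"oller S., The law of large numbers for the free multiplicative convolution, in \emph{Operator Algebra and Dynamics}, Springer Proc. Math. Stat., Vol.~58, Springer, 2013, 157--186.

\bibitem{Kos} Kosaki H., An inequality of Araki--Lieb--Thirring (von Neumann algebra case), \emph{Proc. Amer. Math. Soc.} \textbf{114} (1992), 477--481.

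\bibitem{LR} Leake J., Ryder N., On the further structure of the finite free convolutions, arXiv:1811.06382.

\bibitem{MSS} Marcus A.W., Spielman D.A., Srivastava N., Finite free convolutions of polynomials, \emph{Probab. Theory Related Fields} \textbf{182} (2022), 807--848.

\bibitem{MOA} Marshall A.W., Olkin I., Arnold B.C., \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.

\bibitem{Ost} Ostrowski A., Recherches sur la m\'ethode de Graeffe et les z\'eros des polynomes et des s\'eries de Laurent, \emph{Acta Math.} \textbf{72} (1940), 99--257.

\bibitem{Per} Pereira R., Weak log majorization, Mahler measure and polynomial inequalities, \emph{Linear Algebra Appl.} \textbf{421} (2007), 117--121.

\bibitem{RS} Rahman Q.I., Schmeisser G., \emph{Analytic Theory of Polynomials}, Oxford University Press, 2002.

\bibitem{Sch} Schmeisser G., Majorization of the critical points of a polynomial by its zeros, \emph{Comput. Methods Funct. Theory} \textbf{3} (2003), 95--103.

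\bibitem{SBT} Sutter D., Berta M., Tomamichel M., Multivariate trace inequalities, \emph{Comm. Math. Phys.} \textbf{352} (2017), 37--58.

\bibitem{Sze} Szeg\H{o} G., Bemerkungen zu einem Satz von J.H.~Grace \"uber die Wurzeln algebraischer Gleichungen, \emph{Math.~Z.} \textbf{13} (1922), 28--55.

\bibitem{Tuc} Tucci G.H., Limits laws for geometric means of free random variables, \emph{Indiana Univ. Math.~J.} \textbf{59} (2010), 1--13.

\bibitem{Wey} Weyl H., Inequalities between the two kinds of eigenvalues of a linear transformation, \emph{Proc. Nat. Acad. Sci. USA} \textbf{35} (1949), 408--411.

\end{thebibliography}

\end{document}
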